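\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Algorithm}[Theorem]{Algorithm}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\DeclareMathOperator{\fix}{Fix}
\DeclareMathOperator{\prox}{Prox}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\M}{\mathcal{M}}

\title{Inertial Mann and Douglas--Rachford Methods on Hadamard Manifolds:\\ A Short Proof and a Counterexample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Sahu, Sharma and Gautam (arXiv:2509.23939, Theorem~18) asserts that the inertial Mann method decreases an explicit energy and converges on every Hadamard manifold. This theorem is false, so it has no proof in the stated generality. We show that it holds on a given manifold exactly when the manifold is flat. In that case we prove all its conclusions, with a better constant, from two elementary inequalities. The simplification is that the energy dominates the squared distance to a fixed point.

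The same argument gives local convergence on every Hadamard manifold, and global convergence in hyperbolic space for inertia bounded by a constant less than $1/3$. On the other hand, for arbitrarily small constant inertia we construct a smooth Hadamard surface on which the method cycles. The inertial Douglas--Rachford method can cycle as well.
\end{abstract}

\noindent\textbf{Keywords:} Inertial Mann iteration, Douglas--Rachford splitting, Hadamard manifolds, Lyapunov functions, Periodic orbits

\section{Introduction}

Douglas--Rachford splitting minimizes a sum of two convex functions using only their individual proximal maps. Bergmann et al.\ \cite{BPS} carried it over to the problem
\begin{equation}\label{min}
\min_{x\in\M}\ F(x)+G(x),
\end{equation}
where $\M$ is a Hadamard manifold and $F,G$ are proper, lower semicontinuous and geodesically convex. Their method is the Mann iteration for the product $T=R_{\lambda F}R_{\lambda G}$ of two reflections. When $T$ is nonexpansive, its analysis therefore belongs to fixed point theory.

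In Hilbert spaces, Alvarez and Attouch \cite{AA} added an inertial step to the proximal point method, and Maing\'e \cite{Mainge} added one to the Mann iteration. Bo\c{t} et al.\ \cite{BCH} and Sahu \cite{Sahu} obtained convergence under conditions on the parameters alone. The shortest treatment known to us is that of Maul\'en et al.\ \cite{MFP}. They show that an energy decreases, prove by contradiction that it is nonnegative, sum the positive increments of the squared distance to a fixed point, and apply Opial's lemma.

Inertial Mann schemes on Hadamard manifolds have been studied in \cite{KCK,YJZ}. More recently, Sahu et al.\ \cite[Theorem~18]{SSG} stated that the conditions of \cite{Sahu} suffice on every Hadamard manifold, and deduced the convergence of an inertial Douglas--Rachford method \cite[Theorem~29]{SSG}. Their proof uses an extrapolation inequality that is valid only in zero curvature; see Remark~\ref{error}. Krist\'aly et al.\ \cite{KLLN} found the same phenomenon for several other claims about Hadamard manifolds.

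The purpose of this paper is to determine where \cite[Theorem~18]{SSG} is true and to prove it there as simply as possible. Our results are the following.
\begin{itemize}
\item[(i)] On flat manifolds, which include all the numerical examples of \cite{SSG}, the whole theorem has a short proof (Theorem~\ref{flat}). It needs no lemma on recursive sequences and no Opial-type lemma.
\item[(ii)] The same proof gives local convergence in general and global convergence in hyperbolic space when $\theta<1/3$ (Theorems~\ref{local} and~\ref{hyp}).
\item[(iii)] The theorem as stated fails on every nonflat Hadamard manifold (Theorem~\ref{rigid}). On suitable manifolds convergence itself fails, both for the Mann method (Theorem~\ref{cycle}) and for the Douglas--Rachford method (Example~\ref{DRcycle}).
\end{itemize}

\section{Preliminaries}

Throughout, $\M$ is a Hadamard manifold: a finite-dimensional, complete, simply connected Riemannian manifold of nonpositive sectional curvature. We use the following standard facts \cite{Bacak,Sakai}. Each $\exp_x$ is a diffeomorphism, every geodesic is minimizing, and $d^2$ is smooth. The distance $d$ is jointly geodesically convex, and closed balls $B_r[v]$ are compact and geodesically convex. We call $\M$ \emph{flat} if it is isometric to a Euclidean space. The geodesic $\gamma(x,y;t)=\exp_x(t\exp_x^{-1}y)$ satisfies
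\begin{equation}\label{CN}
d^2(\gamma(x,y;t),v)\le(1-t)d^2(x,v)+t\,d^2(y,v)-t(1-t)d^2(x,y),\qquad t\in[0,1].
\end{equation}
An operator $T$ is \emph{nonexpansive} if it is $1$-Lipschitz, and $\fix(T)$ is its set of fixed points.

The next two propositions are not used in the flat case. The first supplies the counterexample.

\begin{Proposition}\label{surface}
Let $0<\theta<1/3$. For every sufficiently large $N$ there are a smooth two-dimensional Hadamard manifold, an isometry $\rho$ of it with a fixed point $v$, and distinct points $p_n,q_n$, $n\in\Z/N\Z$, such that:
\begin{itemize}
\item[(a)] $\rho p_n=p_{n+1}$ and $\rho q_n=q_{n+1}$;
\item[(b)] $q_n,\ p_{n+1},\ p_{n+2},\ q_{n+2}$ lie on one geodesic in this order, at successive distances $1,\ 1,\ \theta$.
\end{itemize}
\end{Proposition}
\noindent(See Appendix~\ref{AppA} for the construction.)

\begin{Proposition}\label{logcosh}
Let $\M$ have constant curvature $-1$ and let $v\in\M$. Put $L=\log\cosh$ and $u=L(d(\cdot,v))$.
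\begin{itemize}
\item[(a)] If $d(z,v)\le d(y,v)$, $\alpha\in(0,1)$, $x=\gamma(y,z;\alpha)$ and $0<\epsilon\le\min\{1,\frac{1-\alpha}{\alpha}\}$, then
\[u(x)\le u(y)-\epsilon L(d(x,y)).\]
\item[(b)] If $0\le\tau\le1/3$ and $y=\exp_x(-\tau\exp_x^{-1}x')$, then
\[u(y)\le(1+\tau)u(x)-\tau u(x')+3\tau L\bigl(\tfrac23d(x,x')\bigr).\]
\end{itemize}
\end{Proposition}
\noindent(See Appendix~\ref{AppB} for the computation.)

\section{Inertial Mann Algorithms on Hadamard Manifolds}

We begin with the method and the hypotheses of \cite{SSG}.

\begin{Algorithm}\label{alg}
Let $T\colon\M\to\M$ be nonexpansive with $\fix(T)\ne\emptyset$.\\
\textbf{Initialization:} Take any $x_0,x_1\in\M$.\\
\textbf{Iterative step:} For $n\ge1$, set
\[
y_n=\exp_{x_n}(-\theta_n\exp_{x_n}^{-1}x_{n-1}),\qquad x_{n+1}=\gamma(y_n,Ty_n;\alpha_n).
\]
\end{Algorithm}

The conditions on the parameters are:
\begin{itemize}
\item[(C1)] $0<a\le\alpha_n\le b<1$;
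\item[(C2)] $\{\theta_n\}$ is nonnegative and nondecreasing;
\item[(C3)] $\theta_n\le\theta$ for some $\theta>0$ with $K:=\epsilon-\theta(1+\epsilon+\max\{1,\epsilon\})>0$, where $\epsilon=(1-b)/b$.
\end{itemize}
Write $s_n=d(x_n,x_{n-1})$ and $e_n=d(y_n,x_{n+1})=\alpha_nd(y_n,Ty_n)$, and note that $d(x_n,y_n)=\theta_ns_n$. For $v\in\fix(T)$, the energy of \cite{SSG} is
\[
\psi_n=\phi_n-\theta_n\phi_{n-1}+K_ns_n^2,\qquad\text{where }\ \phi_n=d^2(x_n,v),\quad K_n=\theta_n\bigl(1+\theta_n+\epsilon(1-\theta_n)\bigr).
\]
The effect of curvature on the inertial step is measured by
\[
\kappa_n=d^2(y_n,v)-(1+\theta_n)\phi_n+\theta_n\phi_{n-1}-\theta_n(1+\theta_n)s_n^2 .
\]

\begin{Lemma}\label{key}
On every Hadamard manifold, conditions \textup{(C1)--(C3)} imply
\begin{equation}\label{two}
\phi_n\le6\psi_n\qquad\text{and}\qquad\psi_{n+1}+Ks_{n+1}^2\le\psi_n+\kappa_n\qquad(n\ge1).
\end{equation}
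\end{Lemma}

\begin{proof}
By (C3), $\theta<1/2$ and $\epsilon(1-\theta)>2\theta$, so $t:=\theta_n+\epsilon(1-\theta_n)>3\theta_n$. The triangle inequality gives $\phi_{n-1}\le(1+1/t)\phi_n+(1+t)s_n^2$. Since $K_n=\theta_n(1+t)$,
\[
\psi_n\ge(1-\theta_n-\theta_n/t)\phi_n\ge\bigl(1-\tfrac12-\tfrac13\bigr)\phi_n .
\]
Next, \eqref{CN} and $d(Ty_n,v)\le d(y_n,v)$ give $\phi_{n+1}\le d^2(y_n,v)-\epsilon e_n^2$. Also $s_{n+1}^2\le(\theta_ns_n+e_n)^2\le\theta_ns_n^2+e_n^2/(1-\theta_n)$. Eliminating $e_n$, we obtain
\[
\phi_{n+1}-\theta_n\phi_n+\epsilon(1-\theta_n)s_{n+1}^2\le\psi_n+\kappa_n .
\]
The left side is at least $\psi_{n+1}+Ks_{n+1}^2$, because $\theta_n\le\theta_{n+1}\le\theta$ and $K_{n+1}\le\theta(1+\max\{1,\epsilon\})=\epsilon(1-\theta)-K$.
\end{proof}

\begin{Theorem}\label{flat}
Let $\M$ be flat, and let $\{x_n\}$ be generated by Algorithm~\ref{alg} under \textup{(C1)--(C3)}. For every $v\in\fix(T)$:
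\begin{itemize}
\item[(i)] $\{\psi_n\}$ is nonincreasing;
\item[(ii)] $\sum_{n\ge1}d^2(x_{n+1},x_n)\le\psi_1/K$;
\item[(iii)] $d(x_n,v)$ and $d(y_n,v)$ converge, and $d(y_n,Ty_n)\to0$;
\item[(iv)] $\{x_n\}$ converges to a fixed point of $T$.
\end{itemize}
\end{Theorem}

\begin{proof}
(i), (ii) Expanding the square of $y_n-v=(1+\theta_n)(x_n-v)-\theta_n(x_{n-1}-v)$ shows that $\kappa_n=0$. Both claims now follow from \eqref{two}.

(iii), (iv) By (ii), $d(x_n,y_n)\le s_n\to0$ and $a\,d(y_n,Ty_n)\le e_n\le s_n+s_{n+1}\to0$. Since $\phi_n\le6\psi_1$, some subsequence $x_{n_j}$ converges to a point $w$. Then $y_{n_j}\to w$ and $x_{n_j-1}\to w$, and $Tw=w$. Now take $v=w$. The corresponding $\psi_n$ is nonincreasing and tends to $0$ along $n_j$. Hence $d^2(x_n,w)\le6\psi_n\to0$, and both $x_n$ and $y_n$ converge to $w$.
\end{proof}

\begin{Remark}
Theorem~18 of \cite{SSG} claims (i)--(iv) on all Hadamard manifolds, under the extra hypothesis $\psi_1>0$ and with the larger bound $\psi_1/(K(1-\theta))$ in (ii). The second inequality in \eqref{two} is the usual descent estimate \cite{AA,BCH,Sahu,MFP}, derived here from the triangle inequality. The shortcut is the first inequality. It gives the sign of the energy, the boundedness of the orbit, and the passage from a subsequence to the whole sequence. The last step uses finite dimension, which \cite{MFP} does not assume.
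\end{Remark}

Since the energy confines the orbit, the proof also works near a fixed point of a curved manifold.

\begin{Theorem}\label{local}
Let $\M$ be any Hadamard manifold, let $v\in\fix(T)$, and assume \textup{(C1)--(C3)}. There is $r>0$, depending only on $\M,v,b,\theta$, such that if $x_0,x_1\in B_r[v]$, then $\sum s_n^2<\infty$ and $\{x_n\}$ converges to a fixed point of $T$.
\end{Theorem}

\begin{proof}
Let $\eta=K/2$. The Hessian of $\frac12d^2(\cdot,w)$ at $x$ is continuous in $(x,w)$ and is the identity when $x=w$. Choose $R>0$ so that it is at most $1+\eta$ for $x,w\in B_{2R}[v]$, and put $B=B_R[v]$. If $x_{n-1},x_n\in B$, the geodesic from $x_{n-1}$ to $y_n$ lies in $B_{2R}[v]$. Relative to any fixed point in $B$, the Hessian bound then gives $\kappa_n\le\eta\theta_n(1+\theta_n)s_n^2\le\eta s_n^2$. By \eqref{two}, $E_n=\psi_n+\eta s_n^2$ satisfies
\begin{equation}\label{locdesc}
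E_{n+1}+\eta s_{n+1}^2\le E_n .
\end{equation}
Take $r\le R$ so small that $6E_1\le R^2$ for the fixed point $v$. Since $\phi_n\le6E_n$, induction shows that every $x_n$ lies in $B$. Thus \eqref{locdesc} holds for all $n$ and all fixed points in $B$. All cluster points lie in $B$, so the proof of Theorem~\ref{flat} applies with $E_n,\eta$ in place of $\psi_n,K$.
\end{proof}

In hyperbolic space we obtain a global result by replacing the square with $L=\log\cosh$.

\begin{Theorem}\label{hyp}
Let $\M$ have constant negative curvature. Assume \textup{(C1)--(C3)} and $\theta<1/3$; the latter is automatic if $b\ge1/2$. Then, for all $x_0,x_1$, we have $\sum s_n^2<\infty$ and $\{x_n\}$ converges to a fixed point of $T$.
\end{Theorem}

\begin{proof}
Rescale the curvature to $-1$. If $b<1/2$, replace $b$ by $1/2$, which preserves (C1)--(C3). Then $\epsilon\le1$ and $K=\epsilon-\theta(2+\epsilon)$. For $v\in\fix(T)$ put
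\[
u_n=L(d(x_n,v)),\qquad\sigma_n=\tfrac32L(\tfrac23s_n),\qquad E_n=u_n-\theta_nu_{n-1}+\epsilon\sigma_n .
\]
We prove the following analogue of \eqref{two}:
\begin{equation}\label{twohyp}
u_n\le3E_n\qquad\text{and}\qquad E_{n+1}+K\sigma_n\le E_n .
\end{equation}
Since $L'=\tanh$ is concave on $[0,\infty)$, we have $L(ct)\le c^2L(t)$ for $c\ge1$. In particular $L(s_n)\le\frac32\sigma_n$. With the triangle inequality and the convexity of $L$, the same bound gives $u_{n-1}\le u_n/\mu+L(s_n)/(1-\mu)$ for $0<\mu<1$. Choosing $\mu=(1+3\theta)/4$, we get
\[
\theta u_{n-1}\le\frac{4\theta}{1+3\theta}u_n+\frac{2\theta}{1-\theta}\sigma_n\le\tfrac23u_n+\epsilon\sigma_n,
\]
which proves the first inequality.

Next, $s_{n+1}\le\theta_ns_n+e_n$ and $\theta_n+\frac23\le1$, so convexity and $L(0)=0$ give $\sigma_{n+1}\le\theta_n\sigma_n+L(e_n)$. Proposition~\ref{logcosh} therefore yields
\[
u_{n+1}\le(1+\theta_n)u_n-\theta_nu_{n-1}+2\theta_n\sigma_n-\epsilon(\sigma_{n+1}-\theta_n\sigma_n).
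\]
The second inequality follows from $\theta_n\le\theta_{n+1}\le\theta$.

By \eqref{twohyp}, the orbit is bounded and $\sum\sigma_n<\infty$. As $L(t)\sim t^2/2$ at $0$, also $\sum s_n^2<\infty$. We finish as in the second paragraph of the proof of Theorem~\ref{flat}.
\end{proof}

\begin{Remark}
In all three theorems the residuals $d(x_n,Tx_n)\le2s_n+(s_n+s_{n+1})/a$ are square summable. Summing their squares over $n/2<i\le n$ gives the rate $\min_{1\le i\le n}d(x_i,Tx_i)=o(1/\sqrt n)$.
\end{Remark}

The second method of \cite{SSG} has no inertial step, and its convergence theorem is correct. The standard quasi-Fej\'er argument, for which we claim no novelty, covers it together with summable inertia.

\begin{Theorem}\label{fejer}
Let $C$ be a closed geodesically convex subset of any Hadamard manifold, let $T\colon C\to C$ be nonexpansive with $\fix(T)\neq\emptyset$, and let $p\ge0$ be an integer. Suppose that $x_n,y_n\in C$ and $\alpha_n\in(0,1)$ satisfy
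\[
x_{n+1}=T^p\gamma(y_n,Ty_n;\alpha_n),\qquad\sum d(x_n,y_n)<\infty,\qquad\sum\alpha_n(1-\alpha_n)=\infty .
\]
Then $\sum\alpha_n(1-\alpha_n)d^2(y_n,Ty_n)<\infty$ and $\{x_n\}$ converges to a fixed point. If $y_n=x_n$ for all $n$, then $d(x_n,Tx_n)$ is nonincreasing.
\end{Theorem}

\begin{proof}
For $v\in\fix(T)$ let $r_n=d(x_n,v)$, and let $h_n=d(x_n,y_n)$. By \eqref{CN},
\[r_{n+1}^2+\alpha_n(1-\alpha_n)d^2(y_n,Ty_n)\le(r_n+h_n)^2.\]
Hence $r_m\le r_n+\sum_{k\ge n}h_k$ for $m\ge n$. So $\{r_n\}$ is bounded, and summing the display gives the first claim. Thus $\liminf d(y_n,Ty_n)=0$, and some cluster point $w$ of $\{x_n\}$ is fixed. The bound on $r_m$ with $v=w$ gives $x_n\to w$. If $y_n=x_n$ and $z=\gamma(x_n,Tx_n;\alpha_n)$, then
\[d(x_{n+1},Tx_{n+1})\le d(z,Tz)\le d(z,Tx_n)+d(x_n,z)=d(x_n,Tx_n).\qedhere\]
\end{proof}

The case $y_n=x_n$ is \cite[Theorem~23]{SSG} in full. The case $p=0$ shows that, under (C1), Algorithm~\ref{alg} converges on every Hadamard manifold if $\theta_n\ge0$ is chosen at each step so that $\theta_ns_n\le n^{-2}$.

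\section{Counterexamples}

We first show that flatness is necessary in Theorem~\ref{flat}.

\begin{Theorem}\label{rigid}
Suppose that on $\M$ conclusion \textup{(i)} of Theorem~\ref{flat} holds for $T=\mathrm{Id}$ whenever \textup{(C1)--(C3)} hold and $\psi_1>0$. Then $\M$ is flat.
\end{Theorem}

\begin{proof}
Let $c$ be a unit-speed geodesic, let $v\ne c(0)$, and put $f(t)=d^2(c(t),v)$. Fix $b\in(0,1)$, take $\alpha_n=b$, and take an admissible constant $\theta_n=\theta>0$. Start from $x_0=c(-s)$ and $x_1=c(0)$. Then $x_2=c(\theta s)$ and $\psi_1\ge\phi_1/6>0$, so
\[
0\ge\psi_2-\psi_1=f(\theta s)-(1+\theta)f(0)+\theta f(-s)-K_1(1-\theta^2)s^2 .
\]
Dividing by $\theta(1+\theta)s^2$ and letting $s\to0$, we find
\[\tfrac12f''(0)\le(1-\theta)\bigl(1+\theta+\epsilon(1-\theta)\bigr)\le1+\epsilon.\]
Letting $b\to1$ gives $f''(0)\le2$, while \eqref{CN} gives $f''(0)\ge2$. If $v=c(0)$, then $f''(0)=2$ trivially. Thus $f''\equiv2$ for all $c$ and $v$. With $x=c(0)$ we have $f'(0)=-2\langle c'(0),\exp_x^{-1}v\rangle$, and therefore $d^2(\exp_x\xi,v)=\|\xi-\exp_x^{-1}v\|^2$ for all $\xi$ and $v$. So $\exp_x$ is an isometry.
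\end{proof}

\begin{Remark}\label{error}
The faulty step in \cite{SSG} is Proposition~9 there, which asserts that $y=\exp_x(-\tau\exp_x^{-1}x')$ satisfies
\[
d^2(y,v)\le(1+\tau)d^2(x,v)-\tau d^2(x',v)+\tau(1+\tau)d^2(x,x'),\qquad\tau\in[0,1].
\]
This would give $\kappa_n\le0$. But \eqref{CN}, applied to $x=\gamma(x',y;\frac1{1+\tau})$, is exactly the reverse inequality. For a concrete failure in the hyperbolic plane, take $\tau=1$ and let $xx'$ and $xv$ be perpendicular unit segments. The assertion becomes $\cosh^21\le\cosh\sqrt2$, that is, $2.38\ldots\le2.17\ldots$. The same inequality is quoted in \cite[Lemma~2.2]{DP}.
\end{Remark}

No other energy can rescue the general statement, because the method may have a periodic orbit. Polygonal cycles were used against the Euclidean heavy-ball method by Goujaud et al.\ \cite{GTD}. Here the operator is an isometry, and the cycle is caused by curvature.

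\begin{Theorem}\label{cycle}
Let $0<\theta<1/3$, $\theta_n=\theta$ and $\alpha_n=1/(2+\theta)$, so that \textup{(C1)--(C3)} hold with $a=3/7$ and $b=1/2$. There are a Hadamard surface, an isometry $T$ with a fixed point $v$, and a periodic orbit of Algorithm~\ref{alg} such that $\psi_1>0$ and
\[
d(x_{n+1},x_n)=1,\qquad d(y_n,Ty_n)=2+\theta\qquad\text{for all }n\ge1 .
\]
Hence conclusions \textup{(ii)}, \textup{(iii)} and \textup{(iv)} of \cite[Theorem~18]{SSG} are false.
\end{Theorem}

\begin{proof}
In Proposition~\ref{surface} take $T=\rho^2$, $x_0=p_0$ and $x_1=p_1$. Suppose that $x_{n-1}=p_{n-1}$ and $x_n=p_n$. By (b) with index $n-2$, prolonging the unit segment $p_{n-1}p_n$ by $\theta$ leads to $y_n=q_n$. Hence $Ty_n=q_{n+2}$. By (b) with index $n$, the geodesic from $q_n$ to $q_{n+2}$ has length $2+\theta$ and passes through $p_{n+1}$ at distance $1$ from $q_n$. Therefore $x_{n+1}=p_{n+1}$. Finally, $v\neq p_1$ because $\rho$ moves $p_1$, so $\psi_1\ge\phi_1/6>0$.
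\end{proof}

\section{Applications to the Douglas--Rachford Method}

For $\lambda>0$, let $\prox_{\lambda F}(x)$ be the minimizer of $F+\frac1{2\lambda}d^2(x,\cdot)$. The reflection $R_{\lambda F}(x)$ is the point for which $\prox_{\lambda F}(x)$ is the midpoint of $x$ and $R_{\lambda F}(x)$. In Euclidean space, reflections of proper lower semicontinuous convex functions are nonexpansive.

\begin{Corollary}
Let $T=R_{\lambda F}R_{\lambda G}$ be nonexpansive with a fixed point. Under the hypotheses of any one of Theorems~\ref{flat}, \ref{local}, \ref{hyp} and~\ref{fejer}, the iterates converge to a point $w$ such that $\prox_{\lambda G}(w)$ solves \eqref{min}.
\end{Corollary}

\begin{proof}
The limit $w$ is fixed by $T$, and we recall why this suffices (cf.\ \cite{BPS}). Put $w'=R_{\lambda G}w$, so that $w=R_{\lambda F}w'$. The midpoint $m$ of $w$ and $w'$ equals both $\prox_{\lambda G}(w)$ and $\prox_{\lambda F}(w')$. For any $z$, convexity and first-order optimality along the geodesic from $m$ to $z$ give
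\[
\lambda(G(z)-G(m))\ge\langle\exp_m^{-1}w,\exp_m^{-1}z\rangle,\qquad
\lambda(F(z)-F(m))\ge\langle\exp_m^{-1}w',\exp_m^{-1}z\rangle .
\]
The right-hand sides add up to zero.
\end{proof}

The unrestricted inertial statement \cite[Theorem~29]{SSG} is false, as the next example shows.

\begin{Example}\label{DRcycle}
Take $\M,T,v$ and the parameters from Theorem~\ref{cycle}, and let $2\lambda\ge d(q_0,v)$. On the Hadamard manifold $\M\times\M$, let $F(x,y)=d(Tx,y)$ and let $G$ be the indicator function of the diagonal. Both are geodesically convex and lower semicontinuous. As $F$ is finite everywhere, the domain condition of \cite{SSG} holds.

The projection of $(x,y)$ onto the diagonal is $(m,m)$, where $m$ is the midpoint of $x$ and $y$. So $R_{\lambda G}(x,y)=(y,x)$ is an isometry. The proximal map of $H(x,y)=d(x,y)$ moves each point towards the other by $\min\{\lambda,d(x,y)/2\}$. Indeed, moving the points by $r$ and $r'$ costs at least $\max\{d(x,y)-r-r',0\}+(r^2+r'^2)/(2\lambda)$, and the stated move attains the minimum of this bound. Hence
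\[
R_{\lambda H}(x,y)=\bigl(\gamma(x,y;t),\gamma(y,x;t)\bigr),\qquad t=\min\{1,2\lambda/d(x,y)\},
\]
with $t=1$ when $x=y$.

This map is nonexpansive (cf.\ \cite[Section~6]{BPS}). To verify it we use Reshetnyak's majorization theorem \cite{Resh}: for a geodesic quadrilateral in $\M$, there are a convex, possibly degenerate, plane quadrilateral with the same side lengths and a nonexpansive map from it to $\M$ that takes each side isometrically onto the corresponding side. Applied to the quadrilateral $x,y,y',x'$, this reduces the inequality for the pairs $(x,y)$ and $(x',y')$ to the Euclidean case.

With the isometry $J(x,y)=(Tx,y)$ we have $R_{\lambda F}=J^{-1}R_{\lambda H}J$. Thus $R_{\lambda F}R_{\lambda G}$ is nonexpansive. Whenever $d(y,v)\le2\lambda$,
\[
R_{\lambda F}R_{\lambda G}(v,y)=J^{-1}R_{\lambda H}(Ty,v)=J^{-1}(v,Ty)=(v,Ty).
\]
In particular, this operator fixes $(v,v)$ and maps $(v,q_n)$ to $(v,q_{n+2})$. The inertial Douglas--Rachford method started at $(v,p_0),(v,p_1)$ therefore follows the cycle $(v,p_n)$. Neither this sequence nor its image under $\prox_{\lambda G}$ converges.
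\end{Example}

\section{Conclusion}

Theorem~18 of \cite{SSG} holds precisely on flat manifolds, where it follows from the two inequalities \eqref{two}. Its convergence assertion remains true near fixed points, and in hyperbolic space for $\theta<1/3$. For general Hadamard manifolds with $[a,b]=[3/7,1/2]$, no positive bound on $\theta$ restores it. We have not decided convergence in hyperbolic space in the remaining range of (C3), where $b<1/2$ and $\theta\ge1/3$.

\appendix
\section{Proof of Proposition~\ref{surface}}\label{AppA}

We attach a thin triangle to each side of a regular polygon, as in a star polygon. A cone point inside each triangle allows it to have equal base angles and unequal legs. Put $\beta=2\pi/N$.

\medskip\noindent\emph{Step 1: the triangle.} In the complex plane let
\[
P=0,\qquad P'=1,\qquad Q=\theta e^{i\beta},\qquad Q'=1-e^{-i\beta},\qquad O=te^{i\beta/2},
\]
where $t$ is determined by $|OQ|=|OQ'|$, that is, by
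\[2t\operatorname{Re}\bigl((Q-Q')e^{-i\beta/2}\bigr)=|Q|^2-|Q'|^2.\]
As $N\to\infty$, we have $Q\to\theta$, $Q'\to0$ and $t\to\theta/2$. In particular $0<t<1/2$ for large $N$.

Consider the Euclidean triangles $OQP$, $OPP'$ and $OP'Q'$. The two angles at $P$ both equal $\beta/2$. Since $|OP|<|OP'|$, we have $0<\angle PP'O<\beta/2$. Also $\angle PP'Q'=\beta$, and $O,Q'$ lie in the upper half-plane. So the two angles at $P'$ add up to $\beta$. In each triangle, the limit of $O$ lies strictly between the limits of the other two vertices. Hence the three angles at $O$ tend to $\pi$, and those at $Q$ and $Q'$ tend to $0$.

Glue the triangles along $OP$ and $OP'$, and glue $OQ$ to $OQ'$. The result is a closed disc $\Delta$ with three straight sides,
\[
|PP'|=|P'Q|=1,\qquad|PQ|=\theta,
\]
and angles $\beta$ at $P$, $\beta$ at $P'$, and some $\delta>0$ at $Q$. Its interior is flat except at $O$. For large $N$, the total angle at $O$ exceeds $2\pi$ and $\beta+\delta<\pi/2$.

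\medskip\noindent\emph{Step 2: the surface.} Let $\Pi$ be the regular Euclidean $N$-gon with unit sides, centre $v$ and vertices $p_n$. Its angles equal $\pi-\beta$. To the side $p_np_{n+1}$ attach a copy $\Delta_n$ of $\Delta$, with $P=p_n$ and $P'=p_{n+1}$, and call its third vertex $q_n$. This gives a closed disc with boundary $\cdots q_{n-1}\,p_n\,q_n\,p_{n+1}\cdots$.

Let $U$ be the unbounded convex plane region bounded, in order, by a ray, a segment of length $1$, a segment of length $\theta$ and a ray, with interior angles $\pi-\delta/2$, $\pi-\beta$, $\pi-\delta/2$. It exists because the boundary turns through a total of $\beta+\delta<\pi/2$. Attach a copy $U_n$ along $q_{n-1}p_nq_n$, and glue together the rays of $U_n$ and $U_{n+1}$ that start at $q_n$.

The $U_n$ form a half-open annulus around the disc, so the resulting surface is homeomorphic to $\R^2$. To see that it is complete, consider the function equal to $0$ on the disc and, on each $U_n$, to the Euclidean distance from the two boundary segments. On each ray it is the distance to the initial point, so it is well defined. It is $1$-Lipschitz and proper, which gives completeness.

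The total angle at $q_n$ is $\delta+2(\pi-\delta/2)=2\pi$. The sectors around $p_n$, in cyclic order, are as follows.
\[
\begin{array}{c|cccc}
\text{piece}&\Pi&\Delta_n&U_n&\Delta_{n-1}\\\hline
\text{between the edges to}&p_{n-1},\,p_{n+1}&p_{n+1},\,q_n&q_n,\,q_{n-1}&q_{n-1},\,p_{n-1}\\
\text{angle}&\pi-\beta&\beta&\pi-\beta&\beta
\end{array}
\]
These angles also add up to $2\pi$. So the surface is smooth and flat away from the $N$ copies of $O$. Any two adjacent sectors add up to $\pi$, so the paths $q_{n-1}p_np_{n+1}$ and $p_{n-1}p_nq_n$ are straight at $p_n$. Consequently $q_np_{n+1}p_{n+2}q_{n+2}$ is a local geodesic, with pieces of lengths $1,1,\theta$.

\medskip\noindent\emph{Step 3: smoothing.} We round off the cone points in the standard way. On a small disc about $O$ inside $\Delta$, the metric is $dr^2+(kr)^2d\omega^2$, where $0\le r<2r_0$, $\omega\in\R/2\pi\Z$ and $k>1$. Let $c=(k-1)r_0$. Mollifying the corner of $\max\{r+c,kr\}$ at $r_0$ with a narrow even kernel gives a smooth convex function $f$ on $[-c,2r_0)$. It equals $r+c$ near $-c$ and $kr$ near $2r_0$. Replace the disc by the one with metric $dr^2+f(r)^2d\omega^2$, $-c\le r<2r_0$. This metric is Euclidean near its centre $r=-c$, agrees with the old one near the boundary, and has curvature $-f''/f\le0$.

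Make the same replacement in every $\Delta_n$. The surface is now smooth, complete, simply connected and nonpositively curved. The rotation of $\Pi$ through $\beta$, together with the shifts $\Delta_n\to\Delta_{n+1}$ and $U_n\to U_{n+1}$, is an isometry $\rho$ that fixes $v$ and satisfies (a). The local geodesics of Step~2 avoid the modified discs, so they are geodesics of a Hadamard manifold and hence minimizing. This proves (b).\qed

\section{Proof of Proposition~\ref{logcosh}}\label{AppB}

Let $c$ be a unit-speed geodesic, and let $c(t_0)$ be its point nearest to $v$. The hyperbolic Pythagorean theorem gives $f(t):=u(c(t))=L(t-t_0)+u(c(t_0))$.

(a) We may assume $D=d(y,z)>0$. Let $c(0)=y$, $c(D)=z$ and $e=\alpha D=d(x,y)$. From $f(D)\le f(0)$ we get $t_0\ge D/2\ge(1+\epsilon)e/2$. Since $L$ is convex and even,
\[
u(y)-u(x)=L(t_0)-L(t_0-e)\ge g(\epsilon),\qquad\text{where }\ g(\tau)=L\bigl(\tfrac{1+\tau}2e\bigr)-L\bigl(\tfrac{1-\tau}2e\bigr).
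\]
The function $g$ is concave on $[0,1]$, because $L''=1/\cosh^2$ decreases on $[0,\infty)$. As $g(0)=0$ and $g(1)=L(e)$, we conclude that $g(\epsilon)\ge\epsilon L(e)$.

(b) Let $s=d(x,x')$, $c(-s)=x'$ and $c(0)=x$, so that $y=c(\tau s)$. For $A\ge B$,
\[
\tanh A-\tanh B=\frac{2\sinh(A-B)}{\cosh(A+B)+\cosh(A-B)}\le2\tanh\frac{A-B}2 .
\]
Since $(1+\tau)/2\le2/3$, it follows that
\[
f(\tau s)-(1+\tau)f(0)+\tau f(-s)=\tau\int_0^s\bigl(f'(\tau t)-f'(-t)\bigr)\,dt\le2\tau\int_0^s\tanh\tfrac{2t}3\,dt=3\tau L\bigl(\tfrac23s\bigr).
\]
This is the required inequality.\qed

\end{document}
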